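# Early Stopping at the Accelerated Rate for Convex Polyak–Łojasiewicz Problems with Exact Values and an Unknown Level of Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gradient is known up to an additive error of norm at most $\Delta$, a gradient method is usually stopped once the observed gradient falls to a constant multiple of $\Delta$. For an $L$-smooth function with Polyak–Łojasiewicz constant $\mu$, the known guarantees for this rule need order $L/\mu$ iterations. We show that the rule can be met at the accelerated rate if the function is convex and its values are exact. For each fixed $\varepsilon\in(0,1]$, our deterministic method observes a gradient of norm at most $(2+\varepsilon)\Delta$ after $O(\sqrt{L/\mu}\,\log(m_0/\Delta))$ gradient calls, plus a logarithmic start-up term. Here $m_0$ is the first observed norm. The method needs neither $L$ nor $\Delta$, and only a rough upper estimate of $\mu$. It minimizes and differentiates exactly along subspaces of logarithmic dimension. If an upper bound on $L$ is known, polylogarithmically many function values per gradient call suffice instead. We also treat weakly convex functions with a known modulus. The constants depend only on $\varepsilon$, but they are very large.

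## 1 Introduction

First-order methods are the main tool for large optimization problems, and in many such problems the gradient is only available approximately. The Polyak–Łojasiewicz condition (PL-condition) is a convenient setting for studying this situation. It gives linear convergence without strong convexity, and it turns a small gradient into a guarantee on the function value [1, 2].

Let the gradient error be at most $\Delta$, and let $\kappa=L/\mu$. Stonyakin, Kuruzov and Polyak [3] proposed to stop when the observed gradient satisfies
$$\|\widetilde\nabla f(x)\|\le C\Delta, \tag{1}$$
with $C=2$ or $C=\sqrt6$. This rule can be checked without knowing $\mu$ or $f^*$. Kuruzov, Stonyakin and Alkousa [4] then gave a method that adapts to both $L$ and $\Delta$. In their estimates $\Delta$ is inflated by a factor $L/L_{\min}$ and $L$ by a factor $\Delta/\Delta_{\min}$, where $L_{\min}$ and $\Delta_{\min}$ are inputs. In both papers the iteration bound is at least of order $\kappa$.

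For convex functions one would like to replace $\kappa$ by $\sqrt\kappa$. Accelerated methods can accumulate errors [5], but for the *function value* this can be controlled [6, 7, 8]. The closest result is due to Vasin, Tyurin and Gasnikov [9]. For strongly convex $f$, with $\mu$ and $\Delta$ known, they reach $f(x)-f^*=O(\Delta^2/\mu)$ at the accelerated rate. This bounds the gradient only by $O(\sqrt\kappa\,\Delta)$, so it does not give (1).

With an exact gradient, optimal methods for making the gradient small are known [10, 11], as are optimal parameter-free methods [11, 12]. The schemes of [11, 13] pass through about $\log\kappa$ levels of regularization, and a direct error analysis charges an error of order $\Delta$ at each level. We know of no earlier bound of order below $\kappa$ for rule (1) with a constant $C$, even when all parameters are known.

In this paper we prove that, for convex $f$ with exact values, rule (1) can be met at the accelerated rate for every $C>2$, without knowing $L$, $\mu$ or $\Delta$. We use regularization at several scales, as in [11, 13], and Nemirovski's averaging of mutually orthogonal gradients [14]. The new ingredient is a correction step. Suppose that a fine scale finds a decrease which an averaged inexact gradient did not predict. The exact values then identify a component of the error of that average, and we subtract it. The squared error starts at no more than $\Delta^2$ and cannot become negative. This one budget pays for the losses at all scales.

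The paper has six further sections. Sect. 2 describes the model, and Sect. 3 recalls a subspace method for a single scale. Sect. 4 introduces the information passed between scales. Sect. 5 contains the main algorithm and its analysis. Sect. 6 gives the adaptive method and the weakly convex case. Sect. 7 replaces the exact subspace operations by finitely many function values.

## 2 Problem Statement and Basic Definitions

We minimize $f:\mathbb R^n\to\mathbb R$ with $f^*=\inf f>-\infty$. The norm is Euclidean, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

**Definition 1.** The function $f$ is *$L$-smooth* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Definition 2.** The function $f$ satisfies the *PL-condition* with constant $\mu\in(0,L]$ if $f(x)-f^*\le\|\nabla f(x)\|^2/(2\mu)$ for all $x$.

A *query* at $x$ returns a *reply* $\widetilde\nabla f(x)$ with
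$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\Delta,\qquad \Delta>0. \tag{2}$$
The errors may be chosen adversarially.

As in Algorithm 2 of [4], the values of $f$ are exact. Until Sect. 7 we allow two *subspace operations*, which depend only on these values:

- minimizing $f$ plus a positive definite quadratic on an affine subspace of small dimension;
- computing the derivative of $f$ along one direction.

Exact subspace searches are also used in [14, 15]. Our methods make $O(1)$ subspace operations per query on average, always along directions in the span of the replies.

We fix $\varepsilon\in(0,1]$ and put
$$\beta=\varepsilon/12,\qquad \theta=1+\beta,\qquad K=\theta^7 .$$
Then $\theta^5\le1+\varepsilon/2$. From now on, the constants $C$ and those in $O(\cdot)$ depend only on $\varepsilon$.

A *problem* is a convex $L$-smooth function $\varphi$ on a Euclidean space, together with an oracle satisfying (2). For a *scale* $\eta>0$ we write
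$$\varphi_\eta(x)=\varphi(x)+\frac{\|x\|^2}{2\eta},\qquad \gamma(x)=\frac2\eta\bigl(\varphi(0)-\varphi_\eta(x)\bigr),$$
and call $\gamma(x)$ the *gain* of $x$. We also use
$$D_\varphi(x)=\varphi(0)-\varphi(x)+\langle\nabla\varphi(x),x\rangle\ge0 .$$

## 3 A Subspace Method for a Single Scale

The following is a variant of Nemirovski's method [14, 15]. That methods of this type do not accumulate gradient errors was shown in [7].

> **Algorithm 1.** Input: a problem $\varphi$, a scale $\eta$, and $\omega\in(0,1/6]$.
>
> 1. Set $k=0$ and $x_0=S_0=0$.
> 2. Query at $x_k$. Let $h_k$ be the projection of $\widetilde\nabla\varphi(x_k)+x_k/\eta$ onto $S_k^\perp$. Let $s_k$ be the projection of $\nabla\varphi_\eta(x_k)$ onto $\operatorname{span}\{h_k\}$.
> 3. Let $x_{k+1}$ minimize $\varphi_\eta$ on $\operatorname{span}\{x_k,s_k,S_k\}$. Set $S_{k+1}=S_k+s_k$ and $k:=k+1$.
> 4. If $\|S_k\|^2\le\omega^2k^2\gamma(x_k)$, return $y=x_k$. Otherwise go to Step 2.

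**Lemma 1.** *Algorithm 1 makes at most $\lceil\sqrt{1+L\eta}/\omega\rceil$ queries, all at points of nonnegative gain. With $\gamma^*=\max\gamma$, its output satisfies*
$$\gamma^*-\gamma(y)\le6\omega\gamma(y)+2\Delta^2/\omega .$$

*Proof.* By Step 3, $\nabla\varphi_\eta(x_k)$ is orthogonal to $x_k$ and $S_k$. Hence
$$\|\nabla\varphi_\eta(x_k)-s_k\|\le\|\nabla\varphi_\eta(x_k)-h_k\|\le\Delta .$$
Smoothness along $s_k$ gives $\gamma(x_{k+1})\ge\gamma(x_k)+\|s_k\|^2/(1+L\eta)$. Since $s_k\perp S_k$, we get $\|S_k\|^2\le(1+L\eta)\gamma(x_k)$. This proves the first claim.

Let $p$ minimize $\varphi_\eta$. Strong convexity gives $\|p\|\le\eta\sqrt{\gamma^*}$. If $y=x_k$ and $j<k$, then
$$\tfrac\eta2\bigl(\gamma^*-\gamma(y)\bigr)\le\varphi_\eta(x_j)-\varphi_\eta(p)\le-\langle\nabla\varphi_\eta(x_j),p\rangle\le-\langle s_j,p\rangle+\Delta\|p\| .$$
Averaging over $j$ and using Step 4, we obtain
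$$\gamma^*-\gamma(y)\le2\sqrt{\gamma^*}\bigl(\omega\sqrt{\gamma^*}+\Delta\bigr)\le3\omega\gamma^*+\Delta^2/\omega .$$
Since $3\omega\le1/2$, rearranging gives the claim. ∎

## 4 Reduced Problems and Reports

Fix a problem $\varphi$, a scale $\eta$ and a subspace $V$. For $w\in V^\perp$ define the *reduced function*
$$\varphi^V(w)=\min_{v\in V}\Bigl\{\varphi(w+v)+\frac{\|v\|^2}{2\eta}\Bigr\}.$$
Let $v=v(w)$ be the minimizer, and call $\hat w=w+v$ the *lift* of $w$. Put
$$\gamma_V=\max_V\gamma=\tfrac2\eta\bigl(\varphi(0)-\varphi^V(0)\bigr)\ge0 .$$

**Lemma 2.** *The function $\varphi^V$ is convex and $L$-smooth, and*
$$\nabla\varphi(\hat w)=\nabla\varphi^V(w)-v/\eta,\qquad \varphi_\eta(\hat w)=(\varphi^V)_\eta(w), \tag{3}$$
$$\frac2\eta D_\varphi(\hat w)+\frac{\|v\|^2}{\eta^2}=\frac2\eta D_{\varphi^V}(w)+\gamma_V . \tag{4}$$

*Proof.* Partial minimization preserves convexity. Keeping $v=v(w)$ fixed gives, for $w'\in V^\perp$,
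$$\varphi^V(w')\le\varphi^V(w)+\langle\nabla\varphi(\hat w),w'-w\rangle+\tfrac L2\|w'-w\|^2 .$$
So $\varphi^V$ is $L$-smooth with gradient $\Pi_{V^\perp}\nabla\varphi(\hat w)$. Optimality of $v$ gives $\Pi_V\nabla\varphi(\hat w)=-v/\eta$. Together with $v\perp w$, this proves (3). Substituting (3) into the definition of $D_\varphi$ gives (4). ∎

We answer a query to $\varphi^V$ at $w$ by $\Pi_{V^\perp}\widetilde\nabla\varphi(\hat w)$. Thus $\varphi^V$ is again a problem. A subspace operation for $\varphi^V$ reduces to subspace operations for $\varphi$ with $\dim V$ additional variables.

**Definition 3.** A *report* for $(\varphi,\eta)$ is a triple $(q,c,s)$, with numbers $q,c\ge0$ and a vector $s$, that has the following two properties.

**(a)** There are a query point $x$ and a subspace $U$ containing its reply such that
$$\frac{\|x\|^2}{\eta^2}\le\|\Pi_U\nabla\varphi(x)\|^2\le q-\frac2\eta D_\varphi(x).$$

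**(b)** For a weighted average $\mathsf A$ over the query points, whose weights are stored with the report,
$$\|s\|^2+\frac2\eta\mathsf A D_\varphi\le q,\qquad \|\mathsf A\nabla\varphi-s\|^2\le\Delta^2-c .$$

The *score* of the report is $q-Kc$.

By (a), the reply at $x$ has norm at most $\Delta+\sqrt q$. In (b), the number $c$ is the amount of squared error already removed, and necessarily $c\le\Delta^2$. A report for one scale is also a report for every larger scale.

**Lemma 3.** *If $(q,c,s)$ is a report for $(\varphi^V,\eta)$, then its lift $(q+\gamma_V,\ c,\ s-\mathsf Av/\eta)$ is a report for $(\varphi,\eta)$.*

*Proof.* For (a), take the lifted point and the subspace $U\oplus V$. By (3), both squared quantities in (a) increase by $\|v\|^2/\eta^2$. Now apply (4).

For (b), keep the weights. By (3), the difference between the averaged gradient and its estimate does not change. Moreover, $\|s-\mathsf Av/\eta\|^2\le\|s\|^2+\mathsf A\|v\|^2/\eta^2$, because $s\perp V$. Apply (4) again. ∎

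## 5 A Recursive Method with Correction of the Gradient Error

Each call of the method has a *rank* $\rho>0$. A call of higher rank may make more queries and must return a smaller score. Put
$$B=4^{1+\beta\rho},\qquad T=\lceil\rho^2\rceil,\qquad M=\lceil BT^2\rceil,\qquad \rho^-=\frac{\rho}{1+\beta\theta^2}.$$
The threshold $\rho_0$ below is a sufficiently large constant. All reductions made by a call use its own scale $\eta$. The gain of a returned point refers to the problem and scale of the call that returned it.

> **Algorithm 2.** $\mathrm{Run}(\varphi,\eta,\rho)$ returns a point and a report.
>
> 1. Query at $0$. Let $U$ be the span of the reply, let $s=\Pi_U\nabla\varphi(0)$, and let $y$ minimize $\varphi_\eta$ on $U$. If $\|s\|^2\le\theta\gamma(y)$, return $y$ and $(\|s\|^2,0,s)$.
> 2. If $\rho<\rho_0$, compute $y$ by Algorithm 1 with $\omega=\beta/(12B)$, call $\mathrm{Run}(\varphi^{\operatorname{span}\{y\}},\eta/B,\theta\rho)$, and return $y$ with the lift of the report obtained.
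> 3. Set $y_0=0$. In rounds $i=0,\dots,M-1$ do the following.
>    - Put $\chi_i=\varphi^{\operatorname{span}\{y_i\}}$.
>    - For $t=1,\dots,T$, put $W_t=\operatorname{span}\{s_1+\dots+s_{t-1}\}$ and call the *probe* $\mathrm{Run}(\chi_i^{W_t},\eta/(BT),\rho^-)$. Denote its output by $w_t$ and $(q_t,c_t,s_t)$.
>    - Lift $w_1,\dots,w_T$ to the space of $\varphi$, and let $y_{i+1}$ be the lift with the largest gain.
> 4. Choose the round $i$ with the least $\gamma(y_{i+1})-\gamma(y_i)$, and put $\chi=\chi_i$. Call $\mathrm{Run}(\chi,\eta/B,\theta\rho)$. It returns a point $w$, of gain $\gamma'$, and a report $\mathcal R'$.
> 5. Form the corrected report $\mathcal R''$ by (5).
> 6. Return $y_M$ and the lift of whichever of $\mathcal R',\mathcal R''$ has the smaller score.

Step 5 uses the probes of the chosen round. Let $\bar q$ and $\bar c$ be the means of their $q_t$ and $c_t$. Let $\mathsf A$ be the mean of their $T$ averages, with the query points lifted to the space of $\chi$. For a point coming from probe $t$, let $v$ be its component in $W_t$. Writing $\gamma=\gamma(y_M)$, we put
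$$\bar s=\frac1T\sum_{t=1}^Ts_t-\frac{\mathsf Av}{\eta},\qquad \nu=\frac{\bar q+\gamma}{T},\qquad d=\max\{\sqrt{\gamma'}-3\sqrt\nu,\,0\},$$
$$\mathcal R''=\Bigl(\max\bigl\{\bar q+\nu,\ (d+3\sqrt\nu)^2\bigr\},\quad \bar c+d^2,\quad \bar s-d\,\frac{w}{\|w\|}\Bigr). \tag{5}$$
If $d=0$, the last entry is $\bar s$.

In Step 1, smoothness gives $\|s\|^2\le(1+L\eta)\gamma(y)$. So a call with $L\eta\le\beta$ ends there. Every subcall divides the scale by at least $4$, and hence the recursion has depth $O(\log(2+L\eta))$. The next three lemmas are proved by induction over this finite recursion.

**Lemma 4.** *Every call returns a report for $(\varphi,\eta)$. Its output point and all its query points have nonnegative gain.*

*Proof.* By (3), a point of nonnegative gain in a subcall lifts to a point of gain at least $\gamma_V$, where $V$ is the subspace removed. With Lemma 1, this proves the claim about gains. It also shows that in Step 3
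$$\gamma(y_i)\le\gamma_{\operatorname{span}\{y_i\}}\le\gamma(y_{i+1})\le\gamma . \tag{6}$$

Step 1 returns a report because $D_\varphi(0)=0$ and $s$ is the point of $U$ nearest to $\nabla\varphi(0)$. By Lemma 3, it remains to show that $\mathcal R''$ is a report for $(\chi,\eta)$.

*The probes of the chosen round gain little.* Let $\gamma_t$ be the gain of probe $t$, and let $a_t=\frac2\eta(\chi(0)-\chi^{W_t}(0))\ge0$. We have
$$\chi(0)\le\varphi_\eta(y_i),\qquad (\chi^{W_t})_{\eta/(BT)}(w_t)\ge\varphi_\eta(y_{i+1}).$$
Therefore $a_t+\gamma_t/(BT)\le\gamma(y_{i+1})-\gamma(y_i)\le\gamma/M$, and so
$$\gamma_t\le\gamma/T,\qquad a_t\le\gamma/(BT^2)\le\nu . \tag{7}$$
Some probe has $q_t\le\bar q$. Lifting its report to $\chi$ gives property (a) with the bound $\bar q+\nu$.

*The averaged estimate is short.* Apply (4) to $\chi$ and $W_t$, and average with the weights of probe $t$. By property (b) of that probe and by (7), the right side is at most $(q_t+\gamma)/(BT)$. Averaging over $t$ gives
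$$\frac2\eta\mathsf AD_\chi+\frac{\|\mathsf Av\|^2}{\eta^2}\le\frac\nu B . \tag{8}$$
Since $s_t\perp W_t$, we have $\|\sum s_t\|^2=\sum\|s_t\|^2\le T\bar q$. Hence $\|\bar s\|\le2\sqrt\nu$. Put $G=\mathsf A\nabla\chi$. Lemma 3 and convexity of the squared norm give
$$\|G-\bar s\|^2\le\Delta^2-\bar c .$$

*The correction.* Suppose that $d>0$. Then $\gamma'>9\nu$ and $w\ne0$. Averaging the tangent planes of $\chi$ gives $\chi(w)\ge\chi(0)-\mathsf AD_\chi+\langle G,w\rangle$. Put $\eta'=\eta/B$. By (8) and the definition of $\gamma'$,
$$-\langle G,w\rangle\ge\frac{\eta'}2(\gamma'-\nu)+\frac{\|w\|^2}{2\eta'}\ge\|w\|\sqrt{\gamma'-\nu}\ge\|w\|\bigl(\sqrt{\gamma'}-\sqrt\nu\bigr).$$
Thus the component of $G-\bar s$ along $-w/\|w\|$ is at least $d$. So the last entry $s''$ of (5) satisfies
$$\|G-s''\|^2\le\|G-\bar s\|^2-d^2\le\Delta^2-\bar c-d^2 .$$
This also holds when $d=0$. Finally,
$$\|s''\|^2+\tfrac2\eta\mathsf AD_\chi\le(d+2\sqrt\nu)^2+\nu\le(d+3\sqrt\nu)^2 .$$
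This proves property (b). ∎

A large gain $\gamma'$ makes the bound for $\mathcal R'$ worse and the bound for $\mathcal R''$ better. The next lemma balances these two effects.

**Lemma 5.** *For every sufficiently large constant $\rho_0$ there is a constant $P\ge1$ such that the output of every call satisfies*
$$q-Kc\le\theta\gamma+\psi\Delta^2,\qquad \psi=P/\rho, \tag{9}$$
*where $\gamma$ is the gain of the returned point.*

*Proof.* We assume (9) for the subcalls. We prove it for the call with $\psi$ replaced by the smaller number $(1-\beta^2/2)\psi$. This reserve is used in Sect. 7. Note that
$$\theta^{-1}+\beta\theta^{-2}=1-\beta^2\theta^{-2}\le1-\beta^2/2 . \tag{10}$$

If the call ends in Step 1, the claim follows from the test in that step. Otherwise the final lift adds at most $\gamma$ to the score. In Step 2 this holds because $y$ minimizes $\varphi_\eta$ on its own span, and in Step 6 it follows from (6). So it suffices to bound the score before lifting by
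$$\beta\gamma+(1-\beta^2/2)\psi\Delta^2 . \tag{11}$$

*The call ends in Step 2.* By (3), the gain $\gamma'$ of the subcall is at most $B(\gamma^*-\gamma)$. Lemma 1 then gives
$$\theta\gamma'\le\beta\gamma+48B^2\Delta^2/\beta .$$
Choose $P$ so that $48B^2/\beta\le\beta\theta^{-2}P/\rho$ for all $\rho<\rho_0$. The subcall has score at most $\theta\gamma'+\theta^{-1}\psi\Delta^2$, and (10) gives (11).

*The call ends in Step 6.* The report $\mathcal R'$ has score at most $\theta\gamma'+\theta^{-1}\psi\Delta^2$. If $\gamma'\le\beta\theta^{-3}\psi\Delta^2$, we are done by (10). So assume that
$$\theta^6\gamma'>\beta\theta^3\psi\Delta^2 . \tag{12}$$
Young's inequality gives $\gamma'\le(d+3\sqrt\nu)^2\le\theta d^2+9\theta\nu/\beta$. Since $K=\theta^7$, the score of $\mathcal R''$ is therefore at most
$$\max\{\bar q-K\bar c-\theta^6\gamma',\ 0\}+(1+9K/\beta)\nu .$$
By (7) and by (9) for the probes,
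$$\bar q-K\bar c\le\theta\gamma/T+(1+\beta\theta^2)\psi\Delta^2 . \tag{13}$$
We have $1+\beta\theta^2-\beta\theta^3\le1-\beta^2$. So (12) and (13) bound the score of $\mathcal R''$ by
$$(1-\beta^2)\psi\Delta^2+\theta\gamma/T+(1+9K/\beta)\nu .$$

From (13) and $\bar c\le\Delta^2$ we get $\nu\le C(\gamma+\Delta^2+\psi\Delta^2)/T$. Since $T\ge\rho^2$ and $\psi\ge1/\rho$, the last two terms of the score total at most $C(\gamma+\psi\Delta^2)/\rho$. This constant $C$ depends on neither $P$ nor $\rho_0$. For $\rho_0\ge2C/\beta^2$ we obtain (11). ∎

**Lemma 6.** *For every sufficiently large constant $\rho_0$ there is a constant $C_0\ge1$ such that a call makes at most $1+Z$ queries in total, where $Z=C_02^\rho\sqrt{L\eta}$.*

*Proof.* Step 1 makes one query. If the call continues, then $L\eta>\beta$. By the choice of $B$, the subcall of rank $\theta\rho$ makes at most $1+Z/2$ queries. So it suffices to bound the remaining queries by $Z/2-1$.

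For $\rho<\rho_0$, this follows from Lemma 1 if $C_0$ is large. For $\rho\ge\rho_0$, the probes make at most
$$MT\Bigl(1+\frac{2^{\rho^--\rho}Z}{\sqrt{BT}}\Bigr)\le8T^34^{\beta\rho}+4T^32^{\beta\rho+\rho^--\rho}Z$$
queries. Since $2\beta<1$, the first term is at most $2^\rho\sqrt\beta/4-1\le Z/4-1$ for large $\rho$. Since $\theta^2(1-\beta)>1$, the exponent $\beta\rho+\rho^--\rho$ is a fixed negative multiple of $\rho$. So the second term is at most $Z/4$ for large $\rho$. ∎

We fix $\rho_0$, $P$ and $C_0$ as in Lemmas 5 and 6, and start the recursion at rank $P/\beta$. Then (9) and $c\le\Delta^2$ give $q\le(K+\beta)\Delta^2+\theta\gamma$. Since $K+\beta\le\theta^8$,
$$\sqrt q\le\theta^4\Delta+\sqrt{\theta\gamma}. \tag{14}$$

Take $\varphi=f(x_0+\cdot)$, so that $\gamma\le2(f(x_0)-f^*)/\eta$. By property (a), some reply has norm at most $\Delta+\sqrt q$. Each level of the recursion adds at most two variables to the subspace operations. Together with Lemmas 4 and 6, this proves the main estimate.

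**Theorem 1.** *Let $f$ be convex and $L$-smooth, let (2) hold, and let the subspace operations be exact. For any $\eta>0$, the call $\mathrm{Run}(f(x_0+\cdot),\eta,P/\beta)$ makes $O(1+\sqrt{L\eta})$ queries and subspace operations, the latter of dimension $O(\log(2+L\eta))$. Every query point $x$ satisfies*
$$f(x)+\frac{\|x-x_0\|^2}{2\eta}\le f(x_0), \tag{15}$$
*and at one of them*
$$\|\widetilde\nabla f(x)\|\le\Bigl(2+\frac\varepsilon2\Bigr)\Delta+\sqrt{\frac{3(f(x_0)-f^*)}{\eta}} . \tag{16}$$
*The algorithm uses neither $L$ nor $\Delta$.*

**Remark 1.** For $\eta=N^2/L$ the call makes $O(N)$ queries, and the last term of (16) equals $\sqrt{3L(f(x_0)-f^*)}/N$. This is the order of the rate of [10] for an exact gradient. The noise term does not grow with $N$.

## 6 Adaptivity to the Growth Constant and the Noise Level

We now restart Algorithm 2 and choose its scale by doubling.

> **Algorithm 3.** Input: $x_0$ and any $L_0\ge\mu$.
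>
> 1. Set $k=0$, $\eta_0=1/L_0$ and $m_0=\|\widetilde\nabla f(x_0)\|$.
> 2. Call $\mathrm{Run}(f(x_k+\cdot),\eta_k,P/\beta)$.
> 3. Among $x_k$ and the new query points, let $x_{k+1}$ be one with the shortest recorded reply. Let $m_{k+1}$ be the norm of that reply.
> 4. Set $\eta_{k+1}=\eta_k$ if $m_{k+1}\le m_k/2$, and $\eta_{k+1}=2\eta_k$ otherwise. Set $k:=k+1$ and go to Step 2.

We will use the elementary implication
$$(2+\varepsilon)\Delta<m\le(2+\varepsilon/2)\Delta+r\quad\Longrightarrow\quad m\le6r/\varepsilon . \tag{17}$$

Let $f$ be convex and satisfy the PL-condition. Put $F_k=f(x_k)-f^*$. This sequence does not increase, by (15). Let $k_*$ be the first index with $m_k\le(2+\varepsilon)\Delta$.

For $k<k_*$ we have $\|\nabla f(x_k)\|\le3m_k/2$, and hence $F_k\le9m_k^2/(8\mu)$. For $k+1<k_*$, inequalities (16) and (17) give
$$m_{k+1}\le\frac6\varepsilon\sqrt{\frac{3F_k}{\eta_k}}\le\frac{12\,m_k}{\varepsilon\sqrt{\eta_k\mu}} . \tag{18}$$
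So such a stage doubles the scale only if $\eta_k\mu<(24/\varepsilon)^2$. It follows that $\eta_k=O(1/\mu)$ for all $k<k_*$.

At most $\log_2(m_0/\Delta)$ of these stages halve $m_k$. Each of them costs $O(\sqrt\kappa)$ queries, and so does the last stage. The scales of the other stages grow geometrically, so together they cost $O(\sqrt\kappa+\log(L_0/\mu))$.

To estimate the distance, note that (15) and convexity give, for $k<k_*$,
$$\|x_{k+1}-x_k\|\le\min\bigl\{\sqrt{2\eta_kF_0},\ 3\eta_km_k\bigr\}.$$
Consider the stages that share one scale $\eta$. For the first of them we use the first bound. At the second, (18) gives $m_k=O(\sqrt{F_0/\eta})$, and afterwards $m_k$ halves at each stage. Their total displacement is therefore $O(\sqrt{\eta F_0})$. Summing over the scales gives $O(\sqrt{F_0/\mu})$. We have proved the following result.

**Theorem 2.** *Let $f$ be convex and $L$-smooth and satisfy the PL-condition. Let (2) hold, let the subspace operations be exact, and let $m_0>(2+\varepsilon)\Delta$. After*
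$$O\Bigl(\sqrt{\frac L\mu}\,\log\frac{m_0}{\Delta}+\log\frac{L_0}{\mu}\Bigr) \tag{19}$$
*queries, Algorithm 3 reaches a point $\widehat x=x_{k_*}$ with*
$$\|\widetilde\nabla f(\widehat x)\|\le(2+\varepsilon)\Delta,\qquad f(\widehat x)-f^*\le\frac{(3+\varepsilon)^2\Delta^2}{2\mu}. \tag{20}$$
*Moreover, $\|\widehat x-x_0\|=O\bigl(\sqrt{(f(x_0)-f^*)/\mu}\bigr)$.*

**Remark 2.** For $\varepsilon=1/8$, the point $\widehat x$ meets rule (1) with $C=\sqrt6$ and has accuracy $5\Delta^2/\mu$. This is the accuracy stated in [4], with the true $\Delta$ in place of the inflated one. If $\Delta$ is unknown, the method cannot recognize the index $k_*$, but (20) remains true for all later iterates. The distance estimate is claimed only for $x_{k_*}$.

**Remark 3.** Consider methods that move in the span of the replies, as ours does. In high dimension and for large $\kappa$, they need order $\sqrt\kappa\log(m_0/(3\kappa\Delta))$ queries on some strongly convex quadratic, even with exact replies [16, Theorem 2.1.13]. So the main term of (19) is optimal for such methods when $m_0/\Delta\ge\kappa^2$. Convexity cannot simply be dropped, since first-order methods need order $\kappa$ queries on general PL functions [17].

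Convexity can, however, be weakened by the usual proximal reduction (see [18]). Suppose that $f+\frac\ell2\|\cdot\|^2$ is convex for a known $\ell\in(0,L]$. At stage $k$ we call $\mathrm{Run}(\varphi,\eta,P/\beta)$ with
$$\varphi(x)=f(x_k+x)+\tfrac\ell2\|x\|^2,\qquad \eta=\beta/\ell .$$
This function is convex and $2L$-smooth, so a stage costs $O(\sqrt{L/\ell})$ queries. Let $x_{k+1}$ have the least value of $f$ among the returned point and the query points. Then $F_k-F_{k+1}\ge\eta\gamma/2$.

Let $x$ be the point in property (a), and put $m=\|\widetilde\nabla f(x_k+x)\|$. Since $\ell\|x\|\le\beta\sqrt q$, inequality (14) gives
$$m\le\Delta+\theta\sqrt q\le(2+\varepsilon/2)\Delta+2\sqrt\gamma .$$
If $m>(2+\varepsilon)\Delta$, then (17) yields $F_k-F_{k+1}\ge m^2/(C\ell)$. So from stage $k$ onwards there are $O(\ell F_k/\Delta^2)$ such stages.

Under the PL-condition, each of these stages also has $F_{k+1}\le9m^2/(8\mu)$, and hence $F_k\ge(1+\mu/(C\ell))F_{k+1}$. We use this until $F_k\le\Delta^2/\mu$, and the previous count afterwards.

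**Theorem 3.** *Let $f$ be $L$-smooth, and let $f+\frac\ell2\|\cdot\|^2$ be convex for a known $\ell\in(0,L]$. Let (2) hold, and let the subspace operations be exact. The method above observes a reply of norm at most $(2+\varepsilon)\Delta$ within*
$$O\Bigl(\sqrt{L/\ell}+\frac{\sqrt{L\ell}\,(f(x_0)-f^*)}{\Delta^2}\Bigr)$$
*queries. If $f$ also satisfies the PL-condition with $\mu\le\ell$, it does so within*
$$O\Bigl(\frac{\sqrt{L\ell}}{\mu}\log\Bigl(2+\frac{\mu(f(x_0)-f^*)}{\Delta^2}\Bigr)\Bigr)$$
*queries.*

The choice $\ell=L$ is valid for every $L$-smooth function and recovers the order of the bound in [3].

## 7 Implementation with Finitely Many Function Values

Suppose that a bound $\bar L\ge L$ is known. Consider a stage $k<k_*$ of Algorithm 3, and put
$$m=m_k,\qquad \Lambda=2+\bar L\eta_k,\qquad \Delta'=\Delta+\varepsilon m/100 .$$
We measure lengths in units of $\eta_km$ and gradients in units of $m$.

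The product $2^\rho\sqrt\eta$ does not increase from a call to its subcalls, and a call that goes beyond Step 1 has $\eta>\beta/L$. Hence all ranks are $O(\log\Lambda)$. The numbers $B,T,M$, the ratios of the scales and the number of queries are all at most $\Lambda^{O(1)}$. Also $\|\nabla f(x_k)\|\le2m$. So every minimization has $O(\log\Lambda)$ variables, condition number at most $\Lambda^{O(1)}$, and a solution within distance $\Lambda^{O(1)}$ of $x_k$.

A convex function on a $j$-dimensional ball can be minimized to relative accuracy $\xi$ from a number of values polynomial in $j$ and $\log(1/\xi)$ [19, Sect. 4.3]. Directional derivatives can be found by finite differences. Thus, for any constant $p$, each subspace operation can be performed with error $\Lambda^{-p}$ using polylogarithmically many values. We call an error *negligible* if a suitable choice of $p$ makes it smaller than any prescribed negative power of $\Lambda$.

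The reduced problems remain exactly defined functions, determined by the spans of the computed vectors. We round according to four rules.

1. A query is made at an approximation of the required point. Its reply is then a $\Delta'$-inexact gradient at the exact point, and the analysis uses the exact point.
2. The projected gradients in Algorithms 1 and 2, and each vector $\mathsf Av/\eta$ in a lift, are replaced by approximations that lie in the same subspace and are no longer than the exact vectors. The new error is orthogonal to the existing one. So property (b) survives after a negligible decrease of $c$, which may now be negligibly negative. We round $q$ and $\nu$ up and $d$ down, by negligible amounts that cover the other errors.
3. Minimizers are approximated inside the set searched, and choices are made using the computed gains. An output point whose gain cannot be certified to be nonnegative is replaced by $0$. In Algorithm 1, the next exact point is the minimizer over the span of the computed vectors. So the orthogonality relations in Lemma 1 remain exact.
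4. The two stopping tests are relaxed by a negligible amount that covers the rounding errors. The bounds on the numbers of steps in Lemmas 1 and 6 then remain valid.

Under these rules, the returned triples have properties (a) and (b) with $\Delta'$ in place of $\Delta$. The estimate of Lemma 1, relations (6) and (7), and the score bounds in Lemma 5 each acquire a negligible additive error. The induction step of Lemma 5 has a reserve
$$\beta^2\psi\Delta'^2/2\ge m^2/(C\log\Lambda),$$
which absorbs these errors at every call. Hence (9), and with it (16), holds with $\Delta'$.

By (17), this adds at most $0.18\,m_k$ to the right side of (18). So a stage with $k+1<k_*$ still halves $m_k$ once $\eta_k\mu\ge(48/\varepsilon)^2$. The count of queries keeps its order, and $\Lambda=O(\bar L/\mu)$.

**Theorem 4.** *Let $f$, the oracle and $m_0$ be as in Theorem 2, and let a bound $\bar L\ge L$ be known. Then Algorithm 3 can be implemented using only replies and exact values of $f$. It reaches a point satisfying (20) within (19) queries. On average it uses $O(\log^{p_0}(2\bar L/\mu))$ function values per query, where $p_0$ is an absolute constant.*

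## Conclusion

For smooth convex PL functions with exact values, additive gradient errors do not prevent the early stopping rule from being met at the accelerated rate. This holds for every threshold above $2\Delta$ and requires no knowledge of the noise level. The reason is that a loss caused by the errors also reveals a part of them, which can then be removed.

The constants produced by the proof are far too large for direct use, so these are results about oracle complexity, and we report no experiments. It remains open whether a method with moderate constants exists, and whether the same rate is possible without function values.

## References

1. Polyak, B.T.: Gradient methods for minimizing functionals. Zh. Vychisl. Mat. Mat. Fiz. 3(4), 643–653 (1963)
2. Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD (2016)
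3. Stonyakin, F., Kuruzov, I., Polyak, B.: Stopping rules for gradient methods for non-convex problems with additive noise in gradient. arXiv:2205.07544 (2022)
4. Kuruzov, I.A., Stonyakin, F.S., Alkousa, M.S.: Gradient-type methods for optimization problems with Polyak–Łojasiewicz condition: early stopping and adaptivity to inexactness parameter. arXiv preprint (2022)
5. Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37–75 (2014)
6. d'Aspremont, A.: Smooth optimization with approximate gradient. SIAM J. Optim. 19(3), 1171–1183 (2008)
7. Kuruzov, I.A., Stonyakin, F.S.: Sequential subspace optimization for quasar-convex optimization problems with inexact gradient. OPTIMA (2021)
8. Vasin, A., Gasnikov, A., Dvurechensky, P., Spokoiny, V.: Accelerated gradient methods with absolute and relative noise in the gradient. Optim. Methods Softw. 38, 1180–1229 (2023)
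9. Vasin, A., Tyurin, A., Gasnikov, A.: Adaptive first-order methods with composite gradient error. arXiv:2610.24863 (2026)
10. Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. 188, 192–219 (2021)
11. Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
12. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
13. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS (2018)
14. Nemirovski, A.: Orth-method for smooth convex optimization. Izv. AN SSSR, Tekhn. Kibernetika 2 (1982)
15. Narkiss, G., Zibulevsky, M.: Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion (2005)
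16. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer (2004)
17. Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT (2023); arXiv:2212.13551
18. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Accelerated methods for nonconvex optimization. SIAM J. Optim. 28(2), 1751–1772 (2018)
19. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
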